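# Timely Updates by Markovian Sources: The Joint Age Distribution in the FCFS Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sources share a stable first-come-first-served queue with general service times. Their updates are generated by a finite Markov chain, so the sources may be non-Poisson and mutually dependent. We derive the joint Laplace transform of their stationary ages, and the average age of each source. For independent Poisson sources, the transform reduces to a finite scalar sum. In the M/M/1 queue, we find sharp bounds on the covariance of two ages. The covariance is negative for every division of the load among the sources if and only if the total load is below $\rho^*\approx0.4626$.

## I. Introduction

A monitor that tracks several sources usually acts on all of them at once. Its decisions then depend on the vector of ages $(\Delta_1(t),\dots,\Delta_N(t))$, where the Age of Information (AoI) $\Delta_i(t)$ is the time since the newest delivered update of source $i$ was generated. A shared queue couples these ages in two opposing ways. A backlog makes all sources stale together, while serving one source postpones the others.

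Kaul and Yates [1, Theorem 2] found the average age of one source in a first-come-first-served (FCFS) queue with Poisson sources and exponential service. This work replaces the average by the joint distribution, the Poisson sources by Markovian sources, and exponential service by general service. All results concern the stationary queue with total load $\rho<1$.

- For sources driven by a finite Markov chain, Theorem 2 gives the joint transform of the ages and Theorem 3 gives the average age.
- For independent Poisson sources, Theorem 4 gives the joint transform without matrices. When service times have finite third moments, it also gives the covariance of two ages.
- For the M/M/1 queue of [1], Theorem 5 gives sharp bounds on that covariance at each load, and the load above which it can be positive.

The analysis in [1] keeps one age variable for each position in a truncated queue. We instead keep the workload and the time since each source last *submitted* an update. This state has fixed dimension, so no truncation is needed.

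### A. Prior Work

The multi-source M/M/1 average age was obtained in [1] and independently by Moltafet, Leinonen and Codreanu [2]. The closest later results are by Inoue and Takine [3], who found the transform of a single age for Poisson sources with general service, and by Inoue and Mandjes [4], who allowed the tagged source to be a renewal process. Both treat one age at a time and require Poisson competing traffic. Markovian arrivals with exponential service were considered in [5] for a different scalar metric, the age of correlated information.

Joint distributions have been found for other disciplines. Jiang, Tokuyama, Wada and Yajima [6] and Jiang and Miyoshi [7] analyzed a bufferless pushout server. A general Palm formula for the joint transform also appears in [7]. As noted in [4, Section II], that formula had been evaluated only for Poisson input with preemptive service. Abd-Elmagid and Dhillon [8] extended the stochastic hybrid systems method to joint moments in systems with finitely many discrete states. For a two-source non-preemptive system of this kind, they found a load threshold for positive correlation. We know of no earlier joint age distribution for the infinite-buffer FCFS queue, even for two M/M/1 sources.

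Our results contain the age formulas of [1] and [3]. Our model includes that of [4] when the tagged interarrival times are of phase type. It does not include other renewal sources, such as exactly periodic ones.

We rely on three classical tools: the workload theory of queues with Markovian input [9]–[11], the compensation and rate conservation formulas [12], and the method of collective marks [13, Ch. 7].

### B. System Model

A phase process $J(t)\in\{1,\dots,d\}$ drives all $N$ sources. It moves from $a$ to $a'\ne a$ without an arrival at rate $C_{aa'}$. At rate $D_j(dx)_{aa'}$, it moves from $a$ to $a'$ (possibly $a'=a$) while source $j$ submits a fresh update with service time in $dx$. The entries of $D_j$ are finite measures on $(0,\infty)$.

Let $D=\sum_jD_j$ and $D_{-i}=D-D_i$. A star denotes a Laplace transform, as in $D^*(\theta)=\int e^{-\theta x}D(dx)$, and $\mathbf 1$ is a column of ones. The diagonal of $C$ is chosen so that $C+D^*(0)$ is a generator. We assume this generator is irreducible, with stationary row vector $\pi$, and that
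$$
\lambda_j=\pi D_j^*(0)\mathbf 1>0\ \text{ for all }j,\qquad \rho=\pi b<1,\quad\text{where } b=\int x\,D(dx)\mathbf 1 .
$$
Let $\lambda=\sum_j\lambda_j$. The model covers independent phase-type renewal sources, Markov-modulated sources, and sources that trigger each other through the phase. The case $d=1$ is that of independent Poisson sources.

A single server with an unlimited buffer delivers the updates in order of arrival. We work with the stationary system on the whole time axis. Let $V(t)$ be the workload and $B_i(t)$ the time since the latest source $i$ arrival, both right-continuous. We write $V$, $B=(B_1,\dots,B_N)$ and $J$ for the values at time $0$. The stationary age vector is $X=(\Delta_1(0),\dots,\Delta_N(0))$, and the average age of source $i$ is $\Delta_i=\mathbb E[X_i]$.

## II. The Workload Process for AoI

Let $W(dx)$ and $p$ be the row vectors with entries $\mathbb P[V\in dx,J=a]$ and $\mathbb P[V=0,J=a]$. Consider the iteration
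$$
Q^{(0)}=C,\qquad Q^{(n+1)}=C+\int D(dx)\,e^{Q^{(n)}x}. \tag{1}
$$
We use the following known result.

**Theorem 1** (Takine and Hasegawa [9]). *For an irreducible input $(C,D)$ with $\rho<1$, the iteration (1) converges to a generator $Q$ satisfying $Q=C+\int D(dx)e^{Qx}$. Moreover,*
$$
pQ=0,\qquad p\mathbf 1=1-\rho, \tag{2}
$$
*and $W^*(\theta)[\theta I+C+D^*(\theta)]=\theta p$ for $\theta>0$.*

For $a\ne a'$ we have $Q_{aa'}\ge C_{aa'}+\int D(dx)_{aa'}(e^{Qx})_{a'a'}$. Hence $Q$ is irreducible, and (2) has a unique solution, which is strictly positive. Define
$$
R(x)=\int_{(x,\infty)}D(dy)\,e^{Q(y-x)},\qquad R^*(\theta)=\int_0^\infty e^{-\theta x}R(x)\,dx. \tag{3}
$$
These matrices are nonnegative, and $R^*(0)\mathbf 1=b$ is finite. The next lemma is the matrix Pollaczek–Khinchine formula; see [10], [11]. We include a short derivation.

**Lemma 1.** *We have $\pi R^*(0)<\pi$ in every entry, and*
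$$
W^*(\theta)=p\,[I-R^*(\theta)]^{-1},\qquad\theta\ge0. \tag{4}
$$
*For every measurable $\varphi\ge0$,*
$$
\int \varphi(x)W(dx)=\varphi(0)\,p+\iint \varphi(x+y)\,W(dy)R(x)\,dx. \tag{5}
$$

*Proof.* Since $\int_0^ye^{-\theta x}e^{Q(y-x)}dx\,(\theta I+Q)=e^{Qy}-e^{-\theta y}I$, we have
$$
[I-R^*(\theta)](\theta I+Q)=\theta I+C+D^*(\theta).
$$
Also $\theta p=p(\theta I+Q)$, and $\theta I+Q$ is invertible for all but finitely many $\theta$. Theorem 1 and continuity therefore give $W^*(\theta)[I-R^*(\theta)]=p$ for all $\theta\ge0$. Uniqueness of Laplace transforms gives (5). At $\theta=0$ we obtain $\pi R^*(0)=\pi-p<\pi$. Thus $R^*(\theta)\le R^*(0)$ has spectral radius below one, and (4) follows. ∎

Let $\nu_a(dx)=(D(dx)\mathbf 1)_a$ be the rate, in phase $a$, of arrivals with service time in $dx$. Then $(R(u)\mathbf 1)_a=\nu_a((u,\infty))$. Multiplying (5) by $\mathbf 1$ gives
$$
\mathbb E[\varphi(V)]=(1-\rho)\varphi(0)+\mathbb E\int\nu_J(dx)\int_0^x\varphi(V+u)\,du. \tag{6}
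$$
The age vector satisfies a similar identity, which is a Palm-type formula in the spirit of [7]. We write $\mathbb E[Y;F]$ for $\mathbb E[Y1_F]$.

**Lemma 2.** *For every measurable $f\ge0$,*
$$
\mathbb E[f(X)]=\mathbb E[f(B);V=0]+\mathbb E\int\nu_J(dx)\int_0^xf\big(B+(V+u)\mathbf 1\big)\,du. \tag{7}
$$

*Proof.* If $V=0$, every submitted update has been delivered, so $X=B$.

Let update $n$ have arrival time $t_n$ and service time $x_n$. If $V>0$, exactly one $n$ satisfies $0\le-t_n-V(t_n-)<x_n$, namely the update in service. Under FCFS, the delivered updates are exactly those that arrived before $t_n$. Hence $X=B(t_n-)-t_n\mathbf 1$. It follows that $f(X)1_{\{V>0\}}=\sum_n\Phi(t_n,x_n)$, where
$$
\Phi(t,x)=f\big(B(t-)-t\mathbf 1\big)\,1_{\{0\le-t-V(t-)<x\}} .
$$
The field $\Phi$ is nonnegative and predictable, and the marked arrivals have intensity $\nu_{J(t-)}(dx)\,dt$. The compensation formula [12] gives
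$$
\mathbb E[f(X);V>0]=\int_{\mathbb R}\mathbb E\int\nu_{J(t-)}(dx)\,\Phi(t,x)\,dt .
$$
For each $t$, the triple $(V(t-),B(t-),J(t-))$ has the law of $(V,B,J)$. Making this replacement and substituting $u=-t-V$ proves (7). ∎

## III. Workload Analysis of Age

By Lemma 2, it remains to find how $B$ and $V$ depend on each other. Fix a nonempty set $A$ of sources and numbers $s_i>0$ for $i\in A$. Write $s\cdot X=\sum_{i\in A}s_iX_i$, $s_S=\sum_{i\in S}s_i$ and $\sigma=s_A$. Define the column vector
$$
c(\sigma)=\sigma^{-1}[D^*(0)-D^*(\sigma)]\mathbf 1 .
$$
Then (7) gives
$$
\mathbb E[e^{-s\cdot X}]=\mathbb E[e^{-s\cdot B};V=0]+\mathbb E[e^{-s\cdot B-\sigma V}c_J(\sigma)]. \tag{8}
$$

### A. Markovian Sources

Give each source $i\in A$ a Poisson clock of rate $s_i$, independent of everything else. Let $Z(t)\subseteq A$ be the set of sources whose clock has not ticked since their latest arrival. Given the entire input to the queue, the probability that $Z(0)=A$ is $e^{-s\cdot B}$. Thus (8) becomes
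$$
\mathbb E[e^{-s\cdot X}]=\mathbb P[Z(0)=A,V=0]+\mathbb E[e^{-\sigma V}c_J(\sigma);Z(0)=A]. \tag{9}
$$

The pair $(Z(t),J(t))$ is itself a stationary phase process for the same queue. A source $j\in A$ joins $Z$ when it submits an update, and leaves when its clock ticks. To write this in matrices indexed by subsets of $A$, let $L$ be the generator with rate $s_i$ from $Z$ to $Z\setminus\{i\}$ for each $i\in Z$. Let $U_j$ be the 0–1 matrix whose row $Z$ has a single one, in column $Z\cup(\{j\}\cap A)$. The enlarged input is
$$
\tilde C=L\otimes I+I\otimes C,\qquad\tilde D(dx)=\sum_{j=1}^NU_j\otimes D_j(dx). \tag{10}
$$

This input has load $\rho$. It is also irreducible. Indeed, because $J$ is irreducible and every $\lambda_j>0$, any two phases are joined by a path that includes an arrival from every source. Such a path ends with $Z=A$ if no clock ticks, and later ticks can produce any subset.

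Theorem 1 and Lemma 1 therefore apply to (10), and they evaluate both terms of (9). Let $e_A$ be the unit column vector of the subset $A$. We have proved our main result.

**Theorem 2.** *For the Markovian sources of Section I-B with $\rho<1$, let $\tilde p$ and $\tilde R^*$ be obtained from the input (10) through (1)–(3). The stationary ages have the joint transform*
$$
\mathbb E\Big[e^{-\sum_{i\in A}s_iX_i}\Big]=\tilde p\,(e_A\otimes\mathbf 1)+\tilde p\,[I-\tilde R^*(\sigma)]^{-1}\big(e_A\otimes c(\sigma)\big). \tag{11}
$$

With $A=\{1,\dots,N\}$, this determines the law of $X$. It requires no service moment beyond the first. The matrices have order $2^{|A|}d$.

The average age can be found without differentiating (11). Let $Q_i$ be the limit of (1) with $D$ replaced by $D_{-i}$ and $C$ unchanged. Define
$$
h_i=(-Q_i)^{-1}\mathbf 1,\qquad M_i=\int_0^\infty R(x)\otimes e^{Q_i^{\mathsf T}x}\,dx,\qquad\operatorname{vec}I=\sum_{a=1}^de_a\otimes e_a,
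$$
where $e_a$ is the unit column vector of phase $a$.

**Theorem 3.** *For the Markovian sources of Section I-B with $\rho<1$ and finite second service moments, the average age of source $i$ is*
$$
\Delta_i=\mathbb E[V]+\pi[-C-D_{-i}^*(0)]^{-1}b+(p\otimes h_i^{\mathsf T})(I-M_i)^{-1}\operatorname{vec}I, \tag{12}
$$
*where $\mathbb E[V]=\pi\big(\int_0^\infty xR(x)\,dx\big)[I-R^*(0)]^{-1}\mathbf 1$. The limit $Q_i$ and all the inverses exist.*

The proof is in Appendix A.

### B. Poisson Sources

Now let $d=1$. Let $H_j$ denote a service time of source $j$, and put
$$
g_j(\theta)=\lambda_j\mathbb E[e^{-\theta H_j}],\qquad m_j=\mathbb E[H_j],\qquad\varepsilon=1-\rho .
$$
For $i\in A$ and $S\subseteq A$, define
$$
r_i(\theta)=\frac{g_i(\theta)}{g_i(\theta)+s_i},\qquad k_S(\theta)=\theta-\lambda-s_S+\sum_{j\notin S}g_j(\theta).
$$
The last sum runs over all sources outside $S$, including those outside $A$.

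We have $k_S'\ge\varepsilon$, and $k_S(0)<0$ when $S\neq\emptyset$. So for nonempty $S$, the function $k_S$ has a unique positive zero $\eta_S$. The same is true when $s_S$ is replaced by $0$, and we call that zero $\gamma_S$. Set $p_\emptyset=\varepsilon$ and, for nonempty $S$,
$$
p_S=\varepsilon\sum_{n=1}^{|S|}\ \sum_{\emptyset=S_0\subsetneq\cdots\subsetneq S_n=S}(-1)^{|S|-n}\prod_{l=1}^n\ \prod_{i\in S_l\setminus S_{l-1}}r_i(\eta_{S_l}). \tag{13}
$$
Finally, let
$$
P_S(\theta)=\sum_{T\subseteq S}p_T\prod_{i\in S\setminus T}\big(-r_i(\theta)\big). \tag{14}
$$

**Theorem 4.** *Let the sources be independent and Poisson, with source-dependent general service times and $\rho<1$.*

*(a) The joint transform of the ages is*
$$
\mathbb E[e^{-s\cdot X}]=p_A+\Big(\lambda-\sum_{j=1}^Ng_j(\sigma)\Big)\sum_{S\subseteq A}\frac{P_S(\sigma)}{k_S(\sigma)}\prod_{i\in A\setminus S}r_i(\sigma). \tag{15}
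$$
*If $\sigma=\eta_S$, the corresponding ratio means $P_S'(\sigma)/k_S'(\sigma)$.*

*(b) Suppose all service times have finite third moments. Label any two distinct sources $1$ and $2$, and for $i=1,2$ let*
$$
\delta_i=\frac{\varepsilon}{g_i(\gamma_{\{i\}})}-\frac{\varepsilon}{\lambda_i},\qquad\beta_i=\frac{\varepsilon}{g_i(\gamma_{\{1,2\}})}-\frac{\varepsilon}{\lambda_i}.
$$
*Then*
$$
\begin{aligned}
\operatorname{Cov}(X_1,X_2)={}&\operatorname{Var}V-(\delta_1+\delta_2)\mathbb E[V]-\delta_1\delta_2\\
&-\rho\sum_{i=1}^2\frac{m_i-\delta_i}{\lambda_i}+\frac{\delta_1\beta_2+\beta_1\delta_2-\beta_1\beta_2}{\varepsilon}.
\end{aligned}\tag{16}
$$

The workload moments in (16) are the usual ones:
$$
\mathbb E[V]=\frac{\sum_j\lambda_j\mathbb E[H_j^2]}{2\varepsilon},\qquad\operatorname{Var}V=(\mathbb E[V])^2+\frac{\sum_j\lambda_j\mathbb E[H_j^3]}{3\varepsilon}.
$$
The proof is in Appendix B. Its main step is that centering $e^{-s_iB_i}$ at $r_i(\theta)$ turns the coupled balance equations into a separate equation for each subset.

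### C. The M/M/1 Queue

We return to the setting of [1], with service rate $\mu$ and loads $\rho_i=\lambda_i/\mu$. For two distinct sources, define the normalized covariance
$$
K=(\mu-\lambda)^2\operatorname{Cov}(X_1,X_2).
$$
Let $u_1,u_2,w$ be the positive solutions of
$$
u_i(u_i+1)=\rho_i/\varepsilon^2,\qquad w(w+1)=(\rho_1+\rho_2)/\varepsilon^2 .
$$
Put $y_i=1+u_i$, $z=1+u_1+u_2+w$ and $\tau=2w/z$.

**Theorem 5.** *In the FCFS M/M/1 queue with $N\ge2$ Poisson sources and $\rho<1$,*
$$
K=\rho(2-\rho)-\rho\Big(\frac1{y_1^2}+\frac1{y_2^2}\Big)-\rho\varepsilon\Big(\frac1{y_1}+\frac1{y_2}\Big)-\frac{\varepsilon(\varepsilon-\tau)}{y_1y_2}. \tag{17}
$$

*(a) At fixed $\rho$, $K$ is strictly increasing in each of $\rho_1$ and $\rho_2$. If $\rho_1+\rho_2$ is also fixed, $K$ strictly increases as $|\rho_1-\rho_2|$ decreases.*

*(b) With $q=\sqrt{1+\rho^2}-\rho$,*
$$
-1<K\le K_{\max}(\rho)=1-\frac{(1-\rho)^2(1+4q+q^2-4q^3+4q^4+2q^5)}{q^2(1+q)^2}. \tag{18}
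$$
*The lower bound is approached as $\rho_1,\rho_2\to0$ at fixed $\rho$. The upper bound is attained exactly when $\rho_1=\rho_2=\rho/2$.*

*(c) On $0<\rho<1$, $K_{\max}$ increases strictly from $-1$ to $1$. It has a unique zero $\rho^*$, numerically $\rho^*\approx0.4626$. Hence all pairs of ages are negatively correlated, for every $N$ and every division of the load $\rho$, if and only if $\rho<\rho^*$.*

The proof is in Appendix C.

## IV. Evaluation

We first recover the earlier formulas. For $d=1$, we have $Q_i=-\gamma$ with $\gamma=\gamma_{\{i\}}$. The last term of (12) is $W^*(\gamma)/\gamma=\varepsilon/g_i(\gamma)$, so
$$
\Delta_i=\mathbb E[V]+\frac{\rho}{\lambda_i}+\frac{1-\rho}{g_i(\gamma)} .
$$
This is [3, Corollary 1].

For exponential service, put $\mathcal E_i=\mu/(\mu+\gamma)$ and $\rho_{-i}=\rho-\rho_i$. Then $\mathcal E_i$ is the root in $(0,1)$ of $\rho_{-i}\mathcal E^2-(1+\rho)\mathcal E+1=0$. It follows that $(\rho-\rho_{-i}\mathcal E_i)(1-\rho\mathcal E_i)=\rho_i\mathcal E_i$, and so
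$$
\Delta_i=\frac1\mu\left[\frac{1-\rho}{(\rho-\rho_{-i}\mathcal E_i)(1-\rho\mathcal E_i)}+\frac1{1-\rho}+\frac{\rho_{-i}}{\rho_i}\right].
$$
This is [1, Theorem 2]. For $A=\{i\}$, formula (15) simplifies to
$$
\mathbb E[e^{-s_iX_i}]=\frac{g_i(s_i)}{\lambda-\sum_{j\ne i}g_j(s_i)}\Big[W^*(s_i)-\varepsilon+\varepsilon\, r_i(\eta_{\{i\}})\Big],
$$
which is [3, Theorem 1].

Table I evaluates (17) for $N$ sources with equal loads.

**Table I.** Normalized covariance $K$ in the M/M/1 queue with $\rho_i=\rho/N$.

| | $N=2$ | $N=3$ | $N=5$ | $N=10$ | $N\to\infty$ |
|---|---|---|---|---|---|
| $\rho=0.4$ | $-0.131$ | $-0.259$ | $-0.421$ | $-0.620$ | $-1$ |
| $\rho=0.6$ | $0.311$ | $0.191$ | $0.019$ | $-0.233$ | $-1$ |
| $\rho=0.8$ | $0.765$ | $0.706$ | $0.607$ | $0.424$ | $-1$ |

Kaul and Yates observed that two sources minimize their sum age by sharing a load near $0.6$ equally. At that operating point their ages are positively correlated. When six or more equal sources share the load $0.6$, the correlation is negative. By Theorem 5(b), two sufficiently light sources have negatively correlated ages at any fixed load, even though they see the same backlog.

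## V. Conclusion

In a FCFS queue, the joint age distribution is determined by the joint law of the workload, the phase and the times since the latest arrivals. This gives exact formulas for finite-phase Markovian sources with general service, and sharp covariance bounds for the M/M/1 queue. The size of the joint formulas grows exponentially with the number of ages examined together. We have not determined the sign of the covariance beyond the M/M/1 case.

## Appendix A: Proof of Theorem 3

Apply (7) with $f(X)=X_i$, and (6) with $\varphi(v)=v$. This gives
$$
\Delta_i=\mathbb E[V]+\mathbb E[B_ib_J]+\mathbb E[B_i;V=0]. \tag{19}
$$
The formula for $\mathbb E[V]$ follows by differentiating (4) at $\theta=0$, where $W^*(0)=\pi$.

Let $T_i$ be the time of the first source $i$ arrival after $0$. Write $B_i=\int_0^\infty1_{\{B_i>t\}}dt$ and shift time by $t$. Stationarity gives
$$
\mathbb E[B_ib_J]=\mathbb E\int_0^{T_i}b_{J(t)}\,dt,\qquad\mathbb E[B_i;V=0]=\mathbb E\int_0^{T_i}1_{\{V(t)=0\}}\,dt. \tag{20}
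$$
The phase process killed at $T_i$ has subgenerator $C+D_{-i}^*(0)$. This matrix is nonsingular, because $T_i$ is almost surely finite from every phase. The first expression in (20) is therefore the second term of (12).

The second expression in (20) is the expected idle time before $T_i$. We compute it by the standard first-passage argument behind (1), with killing added. Serve the work in preemptive-resume last-come-first-served order, which does not change $V(t)$. Start with workload $x$ in phase $a$. We claim that $(e^{Q_i^{(n)}x})_{aa'}$ is the probability that the queue first empties in phase $a'$, before $T_i$, with interruptions nested at most $n$ deep.

For $n=0$, this event requires that there be no arrivals, and its probability matrix is $e^{Cx}$. For the induction step, observe the phase only while the initial work is being served. It moves according to $C$, or it jumps across a complete interruption. By the induction hypothesis, admissible interruptions occur with rate matrix $\int D_{-i}(dy)e^{Q_i^{(n)}y}$. The observed chain thus has subgenerator $Q_i^{(n+1)}$, which proves the claim.

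These probabilities increase with $n$ and are bounded. Hence $Q_i^{(n)}$ increases to a limit satisfying
$$
Q_i=C+\int D_{-i}(dx)e^{Q_ix}.
$$
The matrix $e^{Q_ix}$ gives the same probabilities with no limit on nesting.

Next observe the phase only while the queue is idle, and kill it at $T_i$. By the preceding equation, this chain has subgenerator $Q_i$. Its lifetime is at most $T_i$. So $Q_i$ is nonsingular and $h_i$ is the vector of expected lifetimes. Therefore
$$
\mathbb E[B_i;V=0]=\int W(dx)\,e^{Q_ix}h_i=Y\operatorname{vec}I,\quad\text{where } Y=\int W(dx)\otimes\big(h_i^{\mathsf T}e^{Q_i^{\mathsf T}x}\big).
$$
Applying (5) entry by entry gives $Y=p\otimes h_i^{\mathsf T}+YM_i$. Since $e^{Q_ix}\mathbf 1\le\mathbf 1$, Lemma 1 gives
$$
(\pi\otimes\mathbf 1^{\mathsf T})M_i\le(\pi R^*(0))\otimes\mathbf 1^{\mathsf T}<\pi\otimes\mathbf 1^{\mathsf T}.
$$
The nonnegative matrix $M_i$ thus has spectral radius below one. Solving for $Y$ gives the last term of (12). ∎

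## Appendix B: Proof of Theorem 4

For Poisson sources, the $B_i$ are independent exponential variables with rates $\lambda_i$. Let $B^{(j)}$ be $B$ with coordinate $j$ set to zero, and take $H_j$ independent of $(V,B)$. For smooth $f$, the stationary process $f(V(t),B(t))$ has mean increment zero. Separating its drift from its jumps gives the rate conservation identity
$$
\mathbb E\Big[\sum_i\partial_{B_i}f-1_{\{V>0\}}\partial_Vf\Big]+\sum_j\lambda_j\mathbb E\big[f(V+H_j,B^{(j)})-f(V,B)\big]=0. \tag{21}
$$
This holds whenever $f$ and the displayed terms are integrable, as they are in each use below.

**Part (a).** Fix $\theta>0$ and let
$$
f_S=e^{-\theta V}\prod_{i\in S}\big(e^{-s_iB_i}-r_i(\theta)\big),\qquad S\subseteq A.
$$
Suppressing the argument $\theta$, the contributions of $f_S$ to (21) are as follows.

- The drift contributes $\theta f_S1_{\{V>0\}}-s_Sf_S-\sum_{i\in S}s_ir_if_{S\setminus\{i\}}$.
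- A source $j\notin S$ contributes $(g_j-\lambda_j)f_S$.
- A source $i\in S$ contributes $g_i(1-r_i)f_{S\setminus\{i\}}-\lambda_if_S$.

By the definition of $r_i$, we have $g_i(1-r_i)=s_ir_i$. All terms in $f_{S\setminus\{i\}}$ therefore cancel, leaving
$$
k_S(\theta)\,\mathbb E[f_S]=\theta\,\mathbb E[f_S;V=0]. \tag{22}
$$

Let $\bar p_T=\mathbb E[\prod_{i\in T}e^{-s_iB_i};V=0]$, so that $\bar p_\emptyset=\varepsilon$. For $S\ne\emptyset$, the left side of (22) vanishes at $\theta=\eta_S$. Expanding the product on the right gives
$$
\bar p_S=-\sum_{T\subsetneq S}\bar p_T\prod_{i\in S\setminus T}\big(-r_i(\eta_S)\big).
$$
Iterating this recursion down to the empty set yields the sum (13). Hence $\bar p_S=p_S$ and $\mathbb E[f_S;V=0]=P_S(\theta)$.

By (22), $\mathbb E[f_S]=\theta P_S(\theta)/k_S(\theta)$ wherever $k_S(\theta)\neq0$. At $\theta=\eta_S$, continuity and $k_S'>0$ give the ratio of derivatives. Expanding $\prod_{i\in A}[(e^{-s_iB_i}-r_i)+r_i]$, we find
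$$
\mathbb E[e^{-s\cdot B-\theta V}]=\sum_{S\subseteq A}\frac{\theta P_S(\theta)}{k_S(\theta)}\prod_{i\in A\setminus S}r_i(\theta).
$$
Substituting this into (8), with $\theta=\sigma$ and $c(\sigma)=(\lambda-\sum_jg_j(\sigma))/\sigma$, proves (15).

**Part (b).** Now take $f_S=e^{-\theta V}\prod_{i\in S}(B_i-1/g_i(\theta))$. For $i\in S$, the drift of $B_i$ contributes $f_{S\setminus\{i\}}$, and the arrivals of source $i$ contribute $-f_{S\setminus\{i\}}-\lambda_if_S$. The terms in $f_{S\setminus\{i\}}$ cancel again, so (22) holds with $s_S=0$. Setting $\theta=\gamma_S$ gives
$$
\mathbb E\Big[\prod_{i\in S}\Big(B_i-\frac1{g_i(\gamma_S)}\Big);V=0\Big]=0 .
$$
Write $\bar B_i=B_i-1/\lambda_i$. The cases $S=\{i\}$ and $S=\{1,2\}$ read
$$
\mathbb E[\bar B_i;V=0]=\delta_i,\qquad\mathbb E[\bar B_1\bar B_2;V=0]=\frac{\delta_1\beta_2+\beta_1\delta_2-\beta_1\beta_2}{\varepsilon}. \tag{23}
$$

Next apply (21) to $f=\bar B_iV$, which is integrable because $\mathbb E[V^2]<\infty$. Since $\mathbb E[\bar B_i]=0$, the drift has mean $\mathbb E[V]+\delta_i$, and the sources $j\ne i$ contribute zero. Source $i$ contributes $-\mathbb E[V]-m_i-\lambda_i\mathbb E[\bar B_iV]$. Hence
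$$
\mathbb E[\bar B_iV]=(\delta_i-m_i)/\lambda_i. \tag{24}
$$

Finally, let $\bar X_i=X_i-1/\lambda_i$. Identity (7) extends to $\bar X_i$ and $\bar X_1\bar X_2$ by linearity, since all moments involved are finite. Using (6) with $\varphi(v)=v$ and $\varphi(v)=v^2$, together with $\mathbb E[\bar B_i]=\mathbb E[\bar B_1\bar B_2]=0$, we obtain
$$
\begin{aligned}
\mathbb E[\bar X_i]&=\delta_i+\mathbb E[V],\\
\mathbb E[\bar X_1\bar X_2]&=\mathbb E[\bar B_1\bar B_2;V=0]+\rho\,\mathbb E[(\bar B_1+\bar B_2)V]+\mathbb E[V^2].
\end{aligned}
$$
Subtracting $\mathbb E[\bar X_1]\mathbb E[\bar X_2]$ and inserting (23) and (24) gives (16). ∎

## Appendix C: Proof of Theorem 5

Rescaling time does not change $K$, so take $\mu=1$. Then $g_i(\theta)=\rho_i/(1+\theta)$, and $\gamma_S$ solves $\gamma(\gamma+\varepsilon)=\sum_{i\in S}\rho_i$. Thus $\gamma_{\{i\}}=\varepsilon u_i$ and $\gamma_{\{1,2\}}=\varepsilon w$. Since $\rho_i=\varepsilon^2u_iy_i$,
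$$
\delta_i=\frac1{y_i},\qquad\beta_i=\frac{w}{u_iy_i},\qquad\frac{m_i-\delta_i}{\lambda_i}=\frac1{\varepsilon^2y_i^2}.
$$
The relation $w(w+1)=u_1(u_1+1)+u_2(u_2+1)$ is equivalent to
$$
(u_1+u_2-w)\,z=2u_1u_2. \tag{25}
$$
So the last term of (16) equals $\tau/(\varepsilon y_1y_2)$. With $\mathbb E[V]=\rho/\varepsilon$ and $\operatorname{Var}V=\rho(2-\rho)/\varepsilon^2$, this proves (17).

We need two bounds on $\tau$. By (25), $w<u_1+u_2$. Also $\varepsilon w\le\rho$, because $\varepsilon w(\varepsilon w+\varepsilon)=\rho_1+\rho_2\le\rho=\rho(\rho+\varepsilon)$. Hence
$$
0<\tau<1,\qquad\varepsilon\tau\le2\rho/z. \tag{26}
$$

**Part (a).** Fix $\rho$ and $u_2$, and increase $u_1$. Then $w$ increases. The function $\tau$ increases with $w$, and its partial derivative in $u_1$ at fixed $w$ is $-\tau/z$. Thus $d\tau/du_1\ge-\tau/z$. Differentiating (17) gives
$$
y_1^2\frac{dK}{du_1}\ge\Big(\frac{2\rho}{y_1}-\frac{\varepsilon\tau}{y_2}\Big)+\Big(\rho\varepsilon+\frac{\varepsilon^2}{y_2}-\frac{\varepsilon\tau y_1}{zy_2}\Big).
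$$
The first bracket is positive by (26), since $z>y_1$ and $y_2>1$. The second is positive because $\rho\varepsilon+\varepsilon^2/y_2\ge\varepsilon/y_2$ and $\tau y_1/z<1$. So $K$ increases strictly with $\rho_1$, and by symmetry with $\rho_2$.

Now fix $\rho$ and $\rho_1+\rho_2$, so that $w$ is fixed. Put $\xi=y_1+y_2>2$ and $\omega=y_1y_2$. The function $y_i=\frac12+\sqrt{\frac14+\rho_i/\varepsilon^2}$ is strictly concave in $\rho_i$. Hence $\xi$ strictly increases as $|\rho_1-\rho_2|$ decreases. We have
$$
y_1^2+y_2^2=\xi+w(w+1),\qquad\omega'=\frac{d\omega}{d\xi}=\xi-\frac12,\qquad z=\xi-1+w .
$$
Differentiating (17) with respect to $\xi$ gives
$$
\omega^2\frac{dK}{d\xi}=\rho\Big(2\omega'\,\frac{y_1^2+y_2^2}{\omega}-1\Big)+\rho\varepsilon(\xi\omega'-\omega)+\varepsilon(\varepsilon-\tau)\omega'-\frac{\varepsilon\tau\omega}{z}.
$$
We bound these terms using $\omega\le\xi^2/4\le(\xi-1)^2$.

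- The first term is at least $5\rho$, since $y_1^2+y_2^2\ge2\omega$ and $\omega'\ge3/2$.
- We have $\omega\le(\xi-1)\omega'$, so $\xi\omega'-\omega\ge\omega'$. The two middle terms therefore sum to at least $\varepsilon(1-\tau)\omega'>0$.
- We have $\omega\le z^2$, so (26) gives $\varepsilon\tau\omega/z\le2\rho$.

Thus $dK/d\xi>0$.

**Part (b).** As $\rho_1,\rho_2\to0$ at fixed $\rho$, we have $y_i\to1$ and $\tau\to0$. Then $K\to-(\rho+\varepsilon)^2=-1$, and part (a) gives $K>-1$. Part (a) also shows that the unique maximum over $\rho_1+\rho_2\le\rho$ is at $\rho_1=\rho_2=\rho/2$. At that point,
$$
\varepsilon y_i=\frac{1+q}2,\qquad\varepsilon w=\rho,\qquad\varepsilon z=\frac1q,\qquad\tau=2\rho q=1-q^2 .
$$
Using $\rho(2-\rho)=1-\varepsilon^2$ and $2\rho+\varepsilon^2=1+\rho^2$, formula (17) becomes
$$
K=1-\varepsilon^2\left[1+\frac{4(1+\rho^2-\varepsilon\tau)}{(1+q)^2}+\frac{4\rho}{1+q}\right].
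$$
Substituting $\rho=(1-q^2)/(2q)$ inside the bracket gives (18).

**Part (c).** As $\rho$ increases from $0$ to $1$, $q$ decreases from $1$ to $\sqrt2-1$. Let $\psi(q)=1+4q+q^2-4q^3+4q^4+2q^5$. Then
$$
1-K_{\max}=\Big(\frac\varepsilon q\Big)^2\frac{\psi(q)}{(1+q)^2}.
$$
The quantity $\varepsilon/q=1-(1-q)^2/(2q^2)$ is positive and strictly increasing in $q$ on this interval. So is $\psi(q)/(1+q)^2$, because
$$
(1+q)\psi'(q)-2\psi(q)=6q^5+2(3q^2-1)^2+2q(6q^2-1)
$$
and $6q^2>6(\sqrt2-1)^2>1$. Hence $K_{\max}$ is strictly increasing in $\rho$. It is continuous, with limits $-1$ and $1$ at the endpoints, so it has a unique zero $\rho^*$. The final assertion follows from part (b). ∎
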